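\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\eps{\varepsilon}
\def\sK{{\mathsf K}}
\def\sW{{\mathsf W}}
\def\tv{{\mathsf{TV}}}
\def\kl{{\mathsf{KL}}}
\def\X{{\mathcal X}}

\title{How Much Can More Records Help\\ Locally Private Sampling with Public Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally private sampler releases one sample whose law approximates a user's distribution $p$. Zamanlooy, Diaz and Asoodeh found the minimax optimal linear sampler that leaves a public prior $q$ unchanged. A linear sampler reads only one record drawn from $p$. We determine how far their result can be improved by reading $m$ records under the same privacy budget. In total variation, the minimax risk falls by a factor of at most $\cot^2(\pi/4m)$, and this constant is sharp for every odd $m$. On $n$ symbols, with $m\ge2$ and $a=1/(e^\eps q_{\min})\le1/2$, the minimax risk is of order
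\[
ne^{-\eps}+\frac{a^s}{m\min\{m,\log(e/a)\}},
\]
where $s=1$ for total variation and $s=2$ for the KL, $\chi^2$ and squared Hellinger divergences. With one record it is of order $a$ for all four. For total variation we also settle $a>1/2$, so that this risk is determined up to universal constants for every prior, budget and number of records. Finally, the universality of the optimal one-record mechanism across $f$-divergences fails with three records, by an unbounded factor.
\end{abstract}

\section{Introduction}

Local differential privacy (LDP) lets a user release information to an aggregator whom she does not trust \citep{klnrs}. In locally private sampling \citep{husain}, her data are modeled by a distribution $p$, and she releases one sample whose law should be close to $p$. The model is meant for users who hold many records.

Yet the known minimax optimal samplers need only one record. \citet{park} showed that, on a finite alphabet, randomized response applied to a single draw from $p$ has the smallest worst-case risk of any private sampler. \citet{zda} added a public prior $q$ and required that a user with $p=q$ release a sample from exactly $q$. They solved this problem for linear samplers, which again perturb a single draw. Their risk is of order $1/(e^\eps q_{\min})$ when this quantity is small, against $ne^{-\eps}$ without the requirement. Thus one rare symbol makes the prior expensive to preserve.

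We show that further records remove this extra cost, and we find how quickly they can do so. Privacy forces the sampler to output a rare symbol occasionally even when the user never produces it. To preserve $q$, the sampler must compensate by under-reporting that symbol when it does occur. A linear sampler does so at the same rate for every user. With $m$ records the output law is a polynomial of degree $m$ in $p$, and the compensation can be concentrated on users for whom the symbol is rare.

\paragraph{Main Contributions}
\begin{itemize}
\item We prove a lower bound on the total variation risk for every $m$, which at $m=1$ is the formula of \citet{zda} (Theorem~\ref{thm:cheb}). It shows that $m$ records are never worth more than $2\log\cot(\pi/4m)$ of extra privacy budget. For every odd $m$, a binary example attains it exactly.
\item For a class of $f$-divergences that includes the four above, we determine the minimax risk up to constants whenever $e^\eps q_{\min}\ge2$ (Theorem~\ref{thm:rate}). The cost of the prior decays quadratically in $m$ at first, and then linearly with a logarithmic gain. An explicit sampler attains this rate (Theorem~\ref{thm:alg}).
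\item For total variation we also treat $e^\eps q_{\min}<2$, where an additional factor as large as $\log m/\log\log m$ can appear (Theorem~\ref{thm:crit}).
\item For odd $m\ge3$, we give priors for which every mechanism that is optimal in total variation is suboptimal in KL divergence by an arbitrarily large factor (Corollary~\ref{cor:univ}).
\end{itemize}

\subsection{Related Work}

The closest work is \citet{zda}. We keep their invariance constraint and their risk, and their theorem is the case $m=1$ of our problem. The minimax formulation is due to \citet{park}, and the term $ne^{-\eps}$ in our lower bounds is their converse. \citet{gla} use a public distribution to restrict the inputs to a neighborhood, without requiring that it be preserved. Later work studies Wasserstein utility \citep{takakura} and the release of several samples \citep{lga}. These minimax problems allow the sampler to be a function of $p$ itself. Kernels that preserve a distribution also appear in disclosure control as invariant post-randomization \citep{nayak}.

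The effect of the number of records has been studied for estimation under user-level LDP \citep{acharya,kent}. It has also been studied for sampling in the central model \citep{rsss}, where privacy concerns a change of one record. Neither line imposes invariance. We know of no earlier analysis of the prior-preserving minimax risk for $1<m<\infty$.

Our tools are classical. Reducing an algorithm to a univariate polynomial is the polynomial method \citep{ns}. Logarithmic gains from Chebyshev polynomials are familiar in the estimation of entropy and support size \citep{jvhw,wy}. Estimating a polynomial without bias from products of coins is standard for Bernoulli factories \citep{ko}.

\subsection{Notation}

The alphabet is $\X=[n]=\{1,\dots,n\}$ with $n\ge2$, and $\Delta(\X)$ is its simplex. The prior is sorted, with $0<q_{\min}=q_1\le\dots\le q_n$, and
\[
a=\frac1{e^\eps q_1}.
\]
We write $p^m$ for the $m$-fold product of $p$, and $p|_S$ for $p$ conditioned on $S$ (chosen arbitrarily if $p(S)=0$). The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the divergence.

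\section{Preliminaries}

\subsection{$f$-divergences}

For a continuous convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(p\|p')=\sum_ip'_if(p_i/p'_i)$. Adding a multiple of $x-1$ to $f$ does not change $D_f$. We say that $f$ has \emph{order} $s\ge1$ if, after such an addition, $f(x)\asymp|x-1|^s$ near $1$. We always use this normalization. Convexity then gives
\begin{equation}\label{eq:f}
f(x)\gtrsim\min\{|x-1|^s,|x-1|\}\ \text{ on }[0,\infty),\qquad f(x)\lesssim|x-1|^s\ \text{ on }[0,5].
\end{equation}
Total variation has order $1$. The KL, $\chi^2$ and squared Hellinger divergences have order $2$.

\subsection{Polynomials}

Put $P_j(t)=\binom mjt^j(1-t)^{m-j}$. A polynomial of degree at most $m$ can be written uniquely as $\sum_{j=0}^m\beta_jP_j$, and the $\beta_j$ are its \emph{Bernstein coefficients}. The Chebyshev polynomial $T_d$ is defined by $T_d(\cos\theta)=\cos d\theta$. We use two standard facts about a real polynomial $F$ of degree at most $d$ \citep{rivlin}.
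\begin{itemize}
\item \emph{Chebyshev's bound.} If $|F|\le1$ on $[-1,1]$ and $x\ge1$, then $|F(x)|\le T_d(x)\le(x+\sqrt{x^2-1})^d$.
\item \emph{Markov's derivative bound.} If $0\le F\le1$ on $[0,1]$, then $|F'|\le d^2$ on $[0,1]$.
\end{itemize}

\subsection{Locally Private Samplers with $m$ Records}

\begin{definition}
An \emph{$m$-record mechanism} is a Markov kernel $\sK$ from $\X^m$ to $\X$. It is \emph{$\eps$-LDP} if $\sK(i|x)\le e^\eps\sK(i|x')$ for all $i\in\X$ and all $x,x'\in\X^m$. It is \emph{admissible} if it is $\eps$-LDP and $q^m\sK=q$.
\end{definition}

The user applies $\sK$ to independent records $X_1,\dots,X_m\sim p$, so her sample has law $p^m\sK$. The single budget $\eps$ protects all the records together. In particular, $p\mapsto p^m\sK$ is an $\eps$-locally private sampler in the sense of \citet{husain}.

\section{Main Results: Minimax Risk with $m$ Records}

We study
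\[
\Gamma^{(m)}_f(q,\eps)=\inf_{\sK\text{ admissible}}\ \sup_{p\in\Delta(\X)}D_f(p\,\|\,p^m\sK),
\]
and call the supremum the \emph{risk} of $\sK$. This quantity is nonincreasing in $m$. \citet[Theorem~1]{zda} proved that $\Gamma_f^{(1)}=(1-r)f(0)+rf(1/r)$ with $r=e^\eps q_1/(e^\eps q_1+1-q_1)$. In particular,
\begin{equation}\label{eq:zda}
\Gamma^{(1)}_\tv(q,\eps)=\frac1{1+e^\eps y},\qquad y=\frac{q_1}{1-q_1}.
\end{equation}
Without the invariance constraint, the optimal $\tv$ risk is $(n-1)/(e^\eps+n-1)$ for every $m$ \citep{park}.

\begin{example}
Let $n=2$, $q_1=(2-\sqrt3)/4$, $e^\eps\ge17$ and $r=1/(e^\eps+1)$. Read three records, and output the symbol $1$ with probability
\[
r,\qquad\tfrac13-5r,\qquad\tfrac23+5r,\qquad1-r
\]
according as it occurs $0$, $1$, $2$ or $3$ times. These numbers lie in $[r,1-r]$, so the mechanism is $\eps$-LDP. It outputs $1$ with probability $p_1+rT_3(1-2p_1)$, and $T_3(1-2q_1)=0$. Hence it preserves $q$ and has $\tv$ risk $r$, which is optimal even without a prior. The one-record risk \eqref{eq:zda} is larger by a factor that tends to $7+4\sqrt3\approx13.93$ as $\eps\to\infty$. We shall see that three records never gain more, for any alphabet, prior or budget.
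\end{example}

\subsection{Optimal Utility}

Let $c=\cos\frac\pi{2m}$. Let $\omega=1$ for odd $m$ and $\omega=c$ for even $m$. Define
\[
\zeta_m(y)=\min\bigl\{1,\ T_m\bigl(c+(c+\omega)y\bigr)\bigr\},\qquad
\kappa_m=\frac{c+\omega}{1-c}=\begin{cases}\cot^2\frac\pi{4m},&m\text{ odd},\\[2pt] \cot^2\frac\pi{4m}-1,&m\text{ even}.\end{cases}
\]

\begin{theorem}[Sharp Limit for $\tv$-distance]\label{thm:cheb}
Let $y=q_1/(1-q_1)$. For all $m\ge1$ and $\eps\ge0$,
\begin{equation}\label{eq:cheb}
\Gamma^{(m)}_\tv(q,\eps)\ \ge\ \frac1{1+e^\eps\zeta_m(y)}\ \ge\ \Gamma^{(1)}_\tv(q,\eps+\log\kappa_m).
\end{equation}
Suppose in addition that $y\le1/\kappa_m$ and $a\le4^{-m}$.
\begin{enumerate}
\item[(a)] If $m$ is odd and $n=2$, the first inequality is an equality. If also $y=1/\kappa_m$, so is the second.
\item[(b)] If $m$ is even, then for every $n$ we have $\Gamma^{(m)}_\tv(q,\eps)\le1/(e^\eps\zeta_m(y))+2m^2ne^{-\eps}$.
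\end{enumerate}
\end{theorem}

\begin{corollary}[Largest Possible Improvement]\label{cor:ratio}
The supremum of $\Gamma^{(1)}_\tv/\Gamma^{(m)}_\tv$ over all $n$, $q$ and $\eps$ is at most $\kappa_m$. It equals $\cot^2(\pi/4m)$ for odd $m$, and is $(16/\pi^2+o(1))m^2$ as $m\to\infty$. For fixed even $m$, the ratio tends to $2m\cot(\pi/2m)$ whenever $nq_1\to0$ and $a\to0$.
\end{corollary}

These quadratic gains use a budget that grows with $m$. The next theorem shows where they stop for a given prior and budget.

\begin{theorem}[Optimal Rate for $f$-divergences]\label{thm:rate}
Let $f$ have order $s$. For all $m\ge2$ and all $q,\eps$ with $a\le1/2$,
\begin{equation}\label{eq:rate}
\Gamma_f^{(m)}(q,\eps)\asymp ne^{-\eps}+\frac{a^s}M,\qquad M=m\min\{m,\log(e/a)\}.
\end{equation}
\end{theorem}

In the same range $\Gamma_f^{(1)}\asymp a$. So for the KL divergence, the second record alone replaces $a$ by $ne^{-\eps}+a^2$. In general, put $N=a^se^\eps/n$. For $m\ge2$, preserving the prior costs only a constant factor precisely when $m\gtrsim\sqrt N+N/\log(e/a)$.

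With one record, a single mechanism is exactly optimal for all $f$ \citep[Theorem~2]{zda}. This does not persist.

\begin{corollary}[Failure of Universality]\label{cor:univ}
Fix an odd $m\ge3$, and let $n=2$ and $q_1=e^{-\eps/2}$. For all large $\eps$, every admissible mechanism attaining $\Gamma^{(m)}_\tv(q,\eps)$ has $\kl$ risk $\gtrsim m^{-2}e^{\eps/2}\,\Gamma^{(m)}_\kl(q,\eps)$.
\end{corollary}

It remains to treat $a>1/2$. Let $I=\{k:e^\eps q_k<2\}$. For $k\in I$, put
\[
u_k=q_1+\dots+q_k,\qquad\sigma_k=\max\Bigl\{1-\frac1{e^\eps q_k},\frac1m\Bigr\},\qquad
\tau_k=\min\Bigl\{\tau\in\mathbb Z_{\ge1}:\Bigl(\frac{emu_k}\tau\Bigr)^\tau\le\sigma_k\Bigr\}.
\]

\begin{theorem}[The Remaining Priors]\label{thm:crit}
For all $m\ge1$ and all $q,\eps$ with $a>1/2$,
\[
\Gamma^{(m)}_\tv(q,\eps)\asymp\min\{1,\Lambda\},\qquad\Lambda=ne^{-\eps}+(1-e^\eps q_1)_++\frac1m\max_{k\in I}\tau_k.
\]
\end{theorem}

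For instance, let $n=2$ and $e^\eps=m\to\infty$. The risk has order $1/m$ if $q_1=2/m$, but order $\log m/(m\log\log m)$ if $q_1=1/m$. So \eqref{eq:rate} does not extend to $a=1$.

\subsection{Optimal Mechanisms}

We begin with two symbols. For $u\in(0,1)$ with $u/(1-u)\le1/\kappa_m$, define
\begin{equation}\label{eq:H}
H_u(t)=T_m(x_u(t)),\qquad x_u(t)=c-(c+\omega)\frac{t-u}{1-u}.
\end{equation}
The map $x_u$ sends $[0,1]$ into $[-1,1]$, so $|H_u|\le1$ on $[0,1]$. Also $H_u(u)=0$ and $H_u(0)=\zeta_m(\frac u{1-u})$. The value $H_u(1)$ is $-1$ for odd $m$ and $0$ for even $m$.

\begin{proposition}[Optimal Binary Mechanism]\label{prop:bin}
Under the hypotheses of Theorem~\ref{thm:cheb}(a), let $r=1/(1+e^\eps\zeta_m(y))$, and let $\beta_j$ be the Bernstein coefficients of $t+rH_{q_1}(t)$. Output the symbol $1$ with probability $\beta_j$ when it occurs $j$ times. This mechanism is admissible and has $\tv$ risk $r$.
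\end{proposition}

On a larger alphabet, correcting each rare symbol separately could add up their errors. We avoid this by correcting one random set of symbols.

\begin{lemma}[Random Level Sets]\label{lem:level}
Suppose that for each $S=[k]$, $1\le k\le n$, we have an $m$-record mechanism $\sK_S$ with
\begin{equation}\label{eq:level}
q^m\sK_S=q,\qquad\sK_S(i|x)\ge aq_i\quad\text{for all }i\in S,\ x\in\X^m.
\end{equation}
Let $U$ be uniform on $(0,1]$ and $S=\{i:q_i\le q_1/U\}$. Then $\sK=\mathbb E\,\sK_S$ is admissible, its risk is at most the expected risk of $\sK_S$, and $a\,\mathbb E\,q(S)=ne^{-\eps}$.
\end{lemma}

Our general sampler uses the Fej\'er-type polynomial
\[
G_d(v)=(1-v)\,\frac{1-T_d(1-2v)}{2d^2v}=\sum_{k=0}^dg_kv^k.
\]

\textbf{Input and Output.} The sampler takes $q$ and $\eps$ with $a\le1/2$, and records $X_1,\dots,X_m$ with $m\ge2$. It returns one symbol and does not reveal its internal randomness.

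\textbf{Step 1.} Draw $S$ as in Lemma~\ref{lem:level} and let $u=q(S)$. If $u>1/8$, apply the \emph{default rule}: return a draw from $q$ with probability $a$, and return $X_1$ otherwise.

\textbf{Step 2.} If $u\le1/8$, return a draw from $q|_S$ with probability $au$. Otherwise continue.

\textbf{Step 3.} Set
\[
d=\max\Bigl\{1,\Bigl\lfloor\min\Bigl\{m-2,\ \log_6\frac2{3a},\ \frac1{\sqrt{8u}}\Bigr\}\Bigr\rfloor\Bigr\},\qquad
b=\Bigl\lfloor\min\Bigl\{\frac{m-2}d,\ \frac1{8ud^2}\Bigr\}\Bigr\rfloor.
\]
Form $d$ disjoint blocks of $b$ records from $X_3,\dots,X_m$. Let $V_l$ indicate that block $l$ contains a record in $S$. With $\gamma(t)=G_d(1-(1-t)^b)$, which is identically $1$ if $b=0$, put
\[
Z=\frac a{(1-au)\gamma(u)}\sum_{k=0}^dg_kV_1\cdots V_k.
\]

\textbf{Step 4.} If both or neither of $X_1,X_2$ lie in $S$, return $X_1$. Otherwise return the one in $S$ with probability $(1-Z)/2$, and the other with probability $(1+Z)/2$.

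\begin{theorem}[Order-Optimal Mechanism]\label{thm:alg}
Steps 1--4 define an admissible mechanism. For every $f$ of order $s$, its risk is $\lesssim ne^{-\eps}+a^s/M$.
\end{theorem}

The mechanism does not depend on $f$. Within this class, universality therefore survives up to constants, although it fails for exact optima.

\section{Overview of Proofs}

All three lower bounds restrict the mechanism to a segment through $q$. The appendix contains the complete proofs.

\begin{lemma}\label{lem:line}
Let $\sK$ be admissible and $\rho=\max_i\bigl(1-\sK(i|i,\dots,i)\bigr)$. Then
\[
\rho\ge\tfrac14\min\{1,ne^{-\eps}\},\qquad\rho\ge1-e^\eps q_1.
\]
For $S=[k]$ with $k<n$, let $u=q(S)$, $p_t=t\,q|_S+(1-t)\,q|_{S^c}$ and $B(t)=(p_t^m\sK)(S)$. Then $B$ is a polynomial of degree at most $m$ with Bernstein coefficients in $[k(1-\rho)e^{-\eps},1]$, and $B(u)=u$. The $\tv$ risk of $\sK$ is at least $\rho$ and at least $\max_{[0,1]}|B(t)-t|$.
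\end{lemma}

For $k=1$, the error $B(t)-t$ must thus fall from about $e^{-\eps}$ to zero over an interval of length $q_1$. The next two propositions limit how small such a polynomial can be elsewhere.

\begin{proposition}\label{prop:ext}
Let $u$ be as in \eqref{eq:H}. Let $h$ have degree at most $m$, with $|h|\le R$ on $[0,1]$, $h(u)=0$ and $h(1)\le0$. Then $h(0)\le RH_u(0)$, with equality only if $h=RH_u$.
\end{proposition}

\begin{proof}[Sketch of Proof]
Interpolate at $u$, at $1$ and at the extrema of $H_u$ between them. The interpolation weights at $0$ alternate in sign.
\end{proof}

The degree alone would allow a gain of $m^2$ for all $m$. The gain slows down because the Bernstein coefficients are probabilities.

\begin{proposition}\label{prop:log}
Let $B=\sum_{j=0}^m\beta_jP_j$ with all $\beta_j\ge0$. Suppose that $B(u)=u$ and $B(0)\ge\alpha u$, where $u,\alpha\in(0,1]$. Let $d=\min\{m,\lceil\log_2(16/\alpha)\rceil\}$. Then some $t\in[0,1]$ satisfies
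\[
|B(t)-t|\ge\frac\alpha7\max\Bigl\{t,\frac1{64md}\Bigr\}.
\]
\end{proposition}

\begin{proof}[Sketch of Proof]
If the error is small on $[0,1]$, nonnegativity of the $\beta_j$ bounds $B$ on a complex circle of radius $d/(4m)$. Near zero, $(B(t)-t)/(t-u)$ is then close to a polynomial of degree $d$, to which Chebyshev's bound applies.
\end{proof}

This proposition bounds the absolute and the relative error at the same point, which is what yields the exponent $s$. For Theorem~\ref{thm:crit}, a symbol with $e^\eps q_k$ near $1$ must be withheld almost always when $p=q$. Testing for this with error probability $\sigma_k$ requires a count threshold of order $\tau_k$.

\section{Numerical Comparison}

The table evaluates Theorem~\ref{thm:cheb}(a) at $\eps=12$ for $q=(0.01,0.99)$, the prior in Example~1 of \citet{zda}. The entries are rounded values of the closed form, not simulations.
\begin{center}
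\begin{tabular}{lcccc}
\toprule
&$m=1$&$m=3$&$m=5$&no invariance\\
\midrule
minimax $\tv$ risk&$6.08\cdot10^{-4}$&$5.26\cdot10^{-5}$&$1.75\cdot10^{-5}$&$6.14\cdot10^{-6}$\\
\bottomrule
\end{tabular}
\end{center}

\appendix
\section{Appendix}

Throughout the appendix, $E=e^\eps$.

\subsection{Preliminary Results}

\begin{lemma}\label{lem:H}
(i) The ratio $\zeta_m(y)/y$ is nondecreasing on $(0,1/\kappa_m]$, with limit $(c+\omega)m/\sin\frac\pi{2m}\ge1$ at $0$. Moreover, $\zeta_m(y)=1$ for $y\ge1/\kappa_m$, and $\zeta_m(y)\le\kappa_my$ for all $y>0$.

(ii) If $0\le r\le4^{-m}$, the Bernstein coefficients of $t+rH_u(t)$ satisfy $\beta_0\le\beta_j\le\beta_m$ for all $j$.
\end{lemma}

\begin{proof}
(i) All zeros of $T_m$ are real and the largest is $c$, so $T_m$ is convex and increasing on $[c,\infty)$. The claims follow from $T_m(c)=0$, $T_m'(c)=m/\sin\frac\pi{2m}$, $T_m(1)=1$ and $c+\omega\ge1$.

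(ii) For independent Bernoulli$(t)$ variables $Y_1,\dots,Y_m$ and $k\le m$, we have $x_u(t)^k=\mathbb E\prod_{l\le k}x_u(Y_l)$. Conditioning on $\sum_lY_l$ shows that the Bernstein coefficients of $x_u^k$ lie in $[-1,1]$. By the recurrence $T_{k+1}=2xT_k-T_{k-1}$, the absolute values of the coefficients of $T_m$ sum to at most $3^{m-1}$. Hence $|\beta_j-j/m|\le3^{m-1}r$. Also $\beta_0\le r$ and $\beta_m\ge1-r$. The claim follows from $m(3^{m-1}+1)\le4^m$.
\end{proof}

\begin{lemma}\label{lem:G}
For $v\in[0,1]$ we have $1-d^2v\le G_d(v)\le1$ and $0\le vG_d(v)\le(1-v)/d^2$. Moreover, $\sum_k|g_k|\le6^d$.
\end{lemma}

\begin{proof}
With $v=\sin^2\theta$, we have $G_d(v)=\cos^2\theta\,\sin^2(d\theta)/(d^2\sin^2\theta)$. This gives $0\le G_d\le1$, $G_d(0)=1$ and the bound on $vG_d$. Markov's derivative bound gives $G_d(v)\ge1-d^2v$. The zeros of $T_d(1-2v)$ are all positive, so its coefficients alternate in sign and their absolute values sum to $T_d(3)\le6^d$. Hence $\sum_k|g_k|\le(T_d(3)-1)/d^2\le6^d$.
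\end{proof}

\begin{lemma}\label{lem:div}
Let $f$ have order $s$. If distributions $p,p'$ satisfy $p'_i=\lambda_ip_i+\mu_i$ with $\lambda_i\ge1/5$ and $\mu_i\ge0$, then $D_f(p\|p')\lesssim\sum_i\mu_i+\sum_ip_i|\lambda_i-1|^s$.
\end{lemma}

\begin{proof}
By convexity, $p_i'f(p_i/p_i')\le\lambda_ip_if(1/\lambda_i)+\mu_if(0)$. Now apply \eqref{eq:f}.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:level} and~\ref{lem:line}}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
We have $\Pr(i\in S)=q_1/q_i$. Thus $\sK(i|x)\ge aq_1=1/E$ for all $i$ and $x$. Since also $\sK(i|x)\le1$, the mechanism is $\eps$-LDP. Invariance passes to mixtures, and the risk bound follows from convexity of $D_f$. Finally, $\mathbb E\,q(S)=nq_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Privacy gives $\sK(i|x)\ge(1-\rho)/E$ for all $i,x$. Summing over $i\ne1$ at $x=(1,\dots,1)$ gives $\rho\ge(n-1)(1-\rho)/E$. Hence
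\[
\rho\ge\frac{n-1}{E+n-1}\ge\frac14\min\{1,n/E\}.
\]
Taking $i=1$ and averaging over $x\sim q^m$ gives $q_1\ge(1-\rho)/E$.

Under $p_t^m$, exactly $j$ records lie in $S$ with probability $P_j(t)$. Given this event, the law of the records does not depend on $t$. So $B=\sum_j\beta_jP_j$, where each $\beta_j$ is an average of values $\sK(S|x)\in[k(1-\rho)/E,1]$. Since $p_u=q$, we have $B(u)=u$. The last assertion follows by evaluating the risk at point masses and at $p_t$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:bin}--\ref{prop:log}}

\begin{proof}[Proof of Proposition~\ref{prop:bin}]
Write $\zeta=\zeta_m(y)$. By Lemma~\ref{lem:H}(i), $\zeta\ge y\ge q_1$, so $r\le a\le4^{-m}$. By Lemma~\ref{lem:H}(ii), every $\beta_j$ lies between $\beta_0=r\zeta$ and $\beta_m=1-r$. The largest likelihood ratios for the two outputs are therefore
\[
\frac{1-r}{r\zeta}=E\qquad\text{and}\qquad\frac{1-r\zeta}r=1+(E-1)\zeta\le E.
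\]
The symbol $1$ is output with probability $p_1+rH_{q_1}(p_1)$. This gives invariance and risk $r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Let $t_0=u$ and $t_m=1$. For $0<j<m$, define $t_j$ by $x_u(t_j)=\cos(j\pi/m)$, so that $H_u(t_j)=(-1)^j$. Then $0<t_0<\dots<t_m$. The polynomial $F=RH_u-h$ satisfies $(-1)^jF(t_j)\ge0$ for every $j$. At $j=m$ this uses $h(1)\ge-R$ if $m$ is odd, and $h(1)\le0$ if $m$ is even. Lagrange interpolation gives
\[
F(0)=\sum_{j=0}^mF(t_j)\prod_{l\ne j}\frac{t_l}{t_l-t_j}.
\]
The $j$th product is nonzero with sign $(-1)^j$. Hence $F(0)\ge0$, with equality only if $F$ vanishes at all $m+1$ nodes, that is, only if $F=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $\delta=1/(64md)$ and $w=4d^2\delta=d/(16m)$. Suppose that
\begin{equation}\label{eq:contra}
|B(t)-t|<\frac\alpha7\max\{t,\delta\}\qquad\text{for all }t\in[0,1].
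\end{equation}
At $t=0$ this gives $u<\delta/7$. The function $g(t)=(B(t)-t)/(t-u)$ is a polynomial of degree less than $m$. It satisfies $|g(0)|\ge\alpha$, and $|g|\le\alpha/6$ on $[\delta,1]$.

Let $F$ be the Taylor polynomial of $g$ at $0$ of degree $d$. We claim that $|g-F|\le\alpha/12$ on $[0,w]$. If $d=m$, then $F=g$. Otherwise $2^d\ge16/\alpha$. Let $z$ be complex with $|z|=r:=4w$, and put $\Sigma=r+|1-z|\in[1,1+2r]$. Using $\beta_j\ge0$, then \eqref{eq:contra} and $\delta\le r\le1/4$, we get
\[
|B(z)|\le\sum_j\beta_j\binom mjr^j|1-z|^{m-j}=\Sigma^mB(r/\Sigma)\le e^{d/2}\cdot\frac{8r}7.
\]
Thus $|B(z)-z|\le2^{d+1}r$. Since $|z-u|\ge r/2$, we have $|g(z)|\le2^{d+2}$. By Cauchy's estimates, on $[0,w]$,
\[
|g-F|\le2^{d+2}\sum_{k>d}4^{-k}=\frac43\,2^{-d}\le\frac\alpha{12},
\]
as claimed. Hence $|F|\le\alpha/4$ on $[\delta,w]$. Chebyshev's bound, rescaled to this interval, gives
\[
\alpha\le|F(0)|\le\frac\alpha4\,T_d\Bigl(\frac{4d^2+1}{4d^2-1}\Bigr)\le\frac\alpha4\Bigl(\frac{2d+1}{2d-1}\Bigr)^d\le\frac{3\alpha}4,
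\]
a contradiction.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:cheb} and Corollary~\ref{cor:ratio}}

\begin{proof}[Proof of Theorem~\ref{thm:cheb}]
Let $\sK$ be admissible with $\tv$ risk $R$. Take $B$ from Lemma~\ref{lem:line} with $k=1$, and put $h(t)=B(t)-t$. Then
\begin{equation}\label{eq:chain}
\frac{1-R}E\le h(0)\le R\,\zeta_m(y).
\end{equation}
The second inequality is Proposition~\ref{prop:ext} if $y\le1/\kappa_m$. Otherwise it holds because $\zeta_m(y)=1$. Rearranging gives the first inequality in \eqref{eq:cheb}. The second follows from \eqref{eq:zda} and $\zeta_m(y)\le\kappa_my$. Part (a) follows from Proposition~\ref{prop:bin} and $\zeta_m(1/\kappa_m)=1$.

For (b), we construct the mechanisms of Lemma~\ref{lem:level}. Fix $S$, and let $u=q(S)\ge q_1$. If $u>1/(1+\kappa_m)$, use the default rule, which satisfies \eqref{eq:level}. Here $u>\sin^2\frac\pi{4m}\ge1/(2m^2)$, so its risk is at most $a\le2m^2au$.

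Otherwise put $r=au/H_u(0)$. By Lemma~\ref{lem:H}(i), $u/H_u(0)$ is nonincreasing in $u$ and at most $1$. Hence $r\le1/(E\zeta_m(y))$ and $r\le4^{-m}$. By Lemma~\ref{lem:H}(ii), the Bernstein coefficients of $B(t)=t+rH_u(t)$ lie between $\beta_0=au$ and $\beta_m=1$. When $j$ records lie in $S$, let $\sK_S$ return
\begin{itemize}
\item a draw from $q|_S$, with probability $au$;
\item the first record in $S$, with probability $\beta_j-au$;
\item the first record outside $S$, with probability $1-\beta_j$.
\end{itemize}
An unavailable choice has probability zero. With $t=p(S)$, the output law is
\[
au\,q|_S+(B(t)-au)\,p|_S+(1-B(t))\,p|_{S^c}.
\]
Since $B(u)=u$, condition \eqref{eq:level} holds. The $\tv$-distance from $p$ is at most $|B(t)-t|+au\le r+au$.

In both cases the risk of $\sK_S$ is at most $1/(E\zeta_m(y))+2m^2au$. Lemma~\ref{lem:level} gives (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
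By \eqref{eq:cheb}, the ratio is at most $(1+\kappa_mEy)/(1+Ey)\le\kappa_m$. For odd $m$, take $n=2$ and $y=1/\kappa_m$, and let $E\to\infty$ in part (a). The asymptotic formula in $m$ follows by monotonicity in $m$. For fixed even $m$, suppose that $nq_1\to0$ and $a\to0$. By Lemma~\ref{lem:H}(i), the first bound in \eqref{eq:cheb} and the bound in (b) are both asymptotic to $a/(2m\cot\frac\pi{2m})$, while $\Gamma^{(1)}_\tv\sim a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
By Lemma~\ref{lem:level}, it suffices to show that for fixed $S$ the sampler satisfies \eqref{eq:level} and has risk $\lesssim au+a^s/M$. If $u>1/8$, the default rule satisfies \eqref{eq:level}, and its risk is $\lesssim a\le8au$ by Lemma~\ref{lem:div}. Assume from now on that $u\le1/8$.

\emph{The probabilities are valid.} For $v=1-(1-t)^b$ we have $v\le bt$ and $bt(1-v)\le v$. By Lemma~\ref{lem:G},
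\begin{equation}\label{eq:gamma}
0\le\gamma(t)\le1,\qquad\gamma(u)\ge1-d^2bu\ge\frac78,\qquad d^2b\,t\gamma(t)\le1.
\end{equation}
Since $au\le1/16$, the factor $A=a/((1-au)\gamma(u))$ is at most $3a/2\le3/4$. If $d=1$, then $Z=A(1-V_1)\in[0,1]$. If $d\ge2$, then $|Z|\le\frac32a\,6^d\le1$ by the choice of $d$. The blocks exist because $db\le m-2$.

\emph{Invariance.} Let $t=p(S)$. The variable $Z$ is independent of $(X_1,X_2)$ and has mean $\psi(t)=A\gamma(t)$. Step 4 returns $i\in S$ with probability $p_it+p_i(1-t)(1-\psi(t))$. It returns $i\notin S$ with probability $p_i(1-t)+p_it(1+\psi(t))$. Including Step 2, the symbol $i$ is output with probability $\lambda_ip_i+aq_i\mathbf 1_{i\in S}$, where
\[
\lambda_i=(1-au)\cdot\begin{cases}1-(1-t)\psi(t),&i\in S,\\ 1+t\psi(t),&i\notin S.\end{cases}
\]
At $p=q$ we have $\psi(u)=a/(1-au)$. Then $\lambda_i=1-a$ on $S$ and $\lambda_i=1$ off $S$, so the output law is $q$. Step 2 gives the other condition in \eqref{eq:level}.

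\emph{Risk.} We have $\lambda_i\ge\frac{15}{16}\cdot\frac14>\frac15$. Lemma~\ref{lem:div} bounds the divergence by a constant times
\[
au+t\psi(t)^s+(t\psi(t))^s\lesssim au+a^s\,t\gamma(t).
\]
It remains to show that $t\gamma(t)\lesssim1/M+u$. For $m=2$ this holds because $M\le4$. For $m\ge3$, we have $d\le m-2$ and $8ud^2\le1$. So $b\ge1$ and
\[
d^2b\ge\tfrac12\min\{(m-2)d,\ 1/(8u)\}.
\]
If the minimum in the definition of $d$ is $1/\sqrt{8u}$, then $(m-2)d\ge d^2\ge1/(32u)$. Otherwise $d\gtrsim\min\{m,\log(e/a)\}$, and so $(m-2)d\gtrsim M$. In both cases \eqref{eq:gamma} gives the required bound.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:univ}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound is Theorem~\ref{thm:alg}. Let $\sK$ be admissible with risk $R$, and take $\rho$ and $B$ from Lemma~\ref{lem:line} with $k=1$. By \eqref{eq:f}, $f\ge0$ and $f(0)>0$. Evaluating the risk at point masses gives $R\ge f(0)\rho\gtrsim n/E$, where we use $n/E\le a<1$. If $\rho>1/2$, then $R\gtrsim1\ge a^s/M$ and we are done.

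Otherwise $B\ge1/(2E)=(a/2)q_1$ on $[0,1]$. Proposition~\ref{prop:log} with $\alpha=a/2$ gives a point $t$ at which $\eta=|B(t)-t|$ satisfies $\eta\gtrsim a/M$ and $\eta\ge at/14$. The latter implies $B(t)\le t+\eta\le16\eta/a$. Keep only the term of the symbol $1$ in $D_f(p_t\|p_t^m\sK)$. By \eqref{eq:f},
\[
R\ge B(t)f\Bigl(\frac t{B(t)}\Bigr)\gtrsim\eta\min\Bigl\{\Bigl(\frac\eta{B(t)}\Bigr)^{s-1},1\Bigr\}\gtrsim\frac{a^s}M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
Here $a=e^{-\eps/2}$, so Theorem~\ref{thm:cheb}(a) applies for large $\eps$. A $\tv$-optimal mechanism has risk $R=1/(1+E\zeta_m(y))\gtrsim m^{-2}e^{-\eps/2}$, and both inequalities in \eqref{eq:chain} are then equalities. By Proposition~\ref{prop:ext}, $h=RH_{q_1}$, so $B(1)=1-R$. The $\kl$-divergence at the point mass on the symbol $1$ is therefore $-\log(1-R)\ge R$. On the other hand, Theorem~\ref{thm:rate} gives $\Gamma_\kl^{(m)}\asymp e^{-\eps}$.
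\end{proof}

\subsection{Proof of Theorem~\ref{thm:crit}}

\begin{proof}
\emph{Lower bound.} Let $\sK$ be admissible with $\tv$ risk $R$. We may assume that $R\le2^{-16}$. Lemma~\ref{lem:line} gives $R\ge(1-Eq_1)_+$ and $n/E\le4R$. With $k=1$ it also gives $B(0)\ge(1-R)/E\ge q_1/4$. Proposition~\ref{prop:log} with $\alpha=1/4$, for which $d\le6$, then yields $R\ge2^{-14}/m$.

It remains to show that $\tau_k\lesssim mR$ for each $k\in I$. Write $u=u_k$ and $\sigma=\sigma_k$. Since $u\le2n/E\le8R<1$, we have $k<n$. Take $B=\sum_j\beta_jP_j$ from Lemma~\ref{lem:line} for this $k$. All its coefficients are at least
\[
\ell=\frac{k(1-R)}E\ge\frac{u(1-R)}{Eq_k}\ge u(1-R)(1-\sigma).
\]
Hence $\sum_j(\beta_j-\ell)P_j(u)=u-\ell\in[0,u(\sigma+R)]$.

Put $t=2^{14}R$ and $J=\lceil7mt\rceil$. Then $1/m\le t\le1/4$, and $u,R\le t/4$. For $j<J$ we have $P_j(t)\le(t/u)^JP_j(u)$. For $J\le j\le m$,
\[
P_j(t)\le2^{-J}(1+2t)^mP_j(2t)\le(e^2/128)^{mt}P_j(2t)\le P_j(2t)/12.
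\]
Since $B(t)\ge t-R$ and $B(2t)\le2t+R\le3t$, we obtain
\[
\frac{3t}4\le B(t)=\ell+\sum_j(\beta_j-\ell)P_j(t)\le\frac t4+\Bigl(\frac tu\Bigr)^Ju(\sigma+R)+\frac t4.
\]
Thus $(u/t)^J\le\sigma+R$. Now $R\le J/m\le J\sigma$, so $(u/t)^J\le(1+J)\sigma\le2^J\sigma$. Since $emu/J\le u/(2t)$, it follows that $(emu/J)^J\le\sigma$. Therefore $\tau_k\le J\le8mt\lesssim mR$.

\emph{Upper bound.} If $\Lambda>1/2$, output a draw from $q$. Otherwise $Eq_1\ge1/2$ and $E\ge4$. Let $\tau=\max_{k\in I}\tau_k$. Draw $U$ uniformly from $(0,1]$ and put $S=\{i:Eq_i\le2/U\}$, so that $\mathbb E\,q(S)\le2n/E$. \emph{Mark} a record with value $i$ if either
\begin{enumerate}
\item[(i)] $i\in I$ and at most $\tau_i$ of the $m$ records lie in $[i]$, or
\item[(ii)] $i\in S$ and at most $1+2mq(S)$ of the $m$ records lie in $S$.
\end{enumerate}
Rule (i) marks at most $\tau$ records, because they all lie in $[i]$ for the largest value $i$ that it marks. Rule (ii) marks at most $1+2mq(S)$ records. By exchangeability, for every $p$,
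\begin{equation}\label{eq:mark}
\Pr(X_1\text{ is marked})\le\frac{\tau+1}m+\frac{4n}E\le4\Lambda.
\end{equation}
Let $\sW$ return $X_1$ if it is unmarked, and a fresh draw from $q$ otherwise.

Under $q^m$, let $\phi_i$ be the probability that $X_1$ is unmarked given $X_1=i$. For $i\in I$, this event requires at least $\tau_i$ of the other records to lie in $[i]$. A union bound gives
\[
\phi_i\le\Bigl(\frac{emu_i}{\tau_i}\Bigr)^{\tau_i}\le\sigma_i\le1-\frac1{Eq_i}+\frac1m+\Bigl(\frac1{Eq_1}-1\Bigr)_+\le1-\frac1{Eq_i}+2\Lambda.
\]
For $i\notin I$, we have $\Pr(i\in S)=2/(Eq_i)$. Given $S$, the number of other records in $S$ has mean at most $mq(S)$, so it is at most $2mq(S)$ with probability at least $1/2$. Hence $\phi_i\le1-1/(Eq_i)$. Combining these bounds with \eqref{eq:mark}, for every $i$,
\[
(q^m\sW)(i)\le(1+6\Lambda)q_i-\frac1E\le(1+8\Lambda)q_i-\frac1{E-1}.
\]
The last step uses $\frac1{E-1}-\frac1E\le2/E^2\le4q_i/E\le2\Lambda q_i$.

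Put $\theta=1/(1+8\Lambda)$ and $\mu=q-\theta\,q^m\sW$. Then $\mu_i\ge\theta/(E-1)$ and $\sum_i\mu_i=1-\theta$. So $\sK(i|x)=\theta\,\sW(i|x)+\mu_i$ is a mechanism that preserves $q$. Its likelihood ratios are at most $\max_i(\theta+\mu_i)/\mu_i\le E$, so it is admissible. By \eqref{eq:mark}, its output differs from $X_1\sim p$ with probability at most $(1-\theta)+4\Lambda\le12\Lambda$. This bounds its $\tv$ risk.
\end{proof}

\end{document}
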